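# Plant- and Horizon-Independent Actor Features for Learning-based Predictive Control with Linear Predictors and Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based predictive control stores its nominal policy in the weights of an actor whose features are chosen in advance. Known bounds on the size of a safe actor grow with the prediction horizon or depend on the plant. We ask whether one finite feature vector can serve all plants and horizons, and show that it can once a margin $\epsilon>0$ is allowed. Consider a stabilizable linear predictor of dimension $n$, a positive definite quadratic cost, and a compact convex constraint set whose outer and inner radii about the origin, in the cost norm, have ratio at most $\kappa$. We prove that a time-invariant polynomial actor of degree $(n\kappa/\epsilon)^{O(1)}$ satisfies the constraints and is exponentially stabilizing on the maximal feasible set scaled by $1-\epsilon$. Its cost exceeds the infinite-horizon optimum by at most $\epsilon$ times the largest unconstrained optimal cost on the feasible set. Logistic networks with $(n\kappa/\epsilon)^{O(n)}$ neurons do the same. If only feasibility and stability are required and the constraints are symmetric, the size depends on $\epsilon$ and the state and input dimensions alone. Conversely, for $n\ge2$ and small $\epsilon$, any fixed feature vector needs $\epsilon^{-\Omega(n)}$ entries, even if it depends on time and the weight is refitted for each initial state. The results concern the existence of weights, and the exponents are not optimized.

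**Index Terms**—Model predictive control, reinforcement learning, state constraints, explicit control, function approximation.

## I. Introduction

Replacing the online optimization of model predictive control (MPC) by an explicit policy reduces the computation needed at run time. The robust learning-based predictive controller (r-LPC) of Zhang, Liu, Xu, Yu, and Chen [1] does this for nonlinear plants. A Koopman lifting provides a linear predictor, a tube absorbs the model error [2], [3], and the nominal input comes from an actor that is linear in its weights.

Constraint satisfaction by this actor requires that a feasible weight exists. In [1, Theorem 2], such a weight is obtained by a least-squares fit to a backup plan, and the proof uses that the fit is exact. The excitation condition assumed there makes the fit unique, but not exact. Exact fitting of arbitrary plans takes at least as many features as there are prediction steps.

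Other constructions also depend on the problem at hand. The explicit MPC law is piecewise affine [4], and exact neural representations are sized through its affine pieces [5]. Polynomial and neural approximations can be certified for a given problem [6]–[9], with a complexity determined by that problem. Smooth control Lyapunov functions [10] and piecewise semi-ellipsoidal sets [11] approximate the maximal feasible set, with a degree or partition chosen for the plant. Closest in spirit, Pfrommer *et al.* [12] smooth the MPC law by barrier functions to make it easier to imitate. Their bounds involve the matrices of the finite-horizon program.

This leaves a basic question about the actor of [1]: *can its features be fixed before the predictor and the horizon are known?* Universal approximation does not answer it, because the family of predictors is not compact. Modes can be arbitrarily slow, widely separated, or weakly controllable, and the required horizon is unbounded. We know of no published bound that is uniform over this family.

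This paper answers the question in three steps. First, we construct a near-optimal feasible policy whose Lipschitz constant and error tolerance, in suitable coordinates, do not depend on the system matrices. Second, we deduce that fixed monomials, or a fixed number of logistic neurons, suffice for all predictors and horizons. Third, we prove a lower bound. It shows that the margin is indispensable, and it determines the logarithm of the number of features up to a constant factor for small margins.

Several ingredients are borrowed: convex combinations of feasible data [13], maximum-entropy weights [14], occupation measures [15], triangular lossless realizations [16], the peak-gain bound of Boyd and Doyle [17], and approximation of a policy that tolerates input errors [7]. The main new ingredient is a random restart process, which replaces arbitrarily long plans by one probability measure whose relevant properties do not depend on their length.

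Section II states the problem, Section III constructs the policy, and Section IV gives the main results. Section V contains two analytical examples, and Section VI concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $\oplus$ is the Minkowski sum. The support function of a compact set $\mathcal D$ is $H_{\mathcal D}(y)=\max_{d\in\mathcal D}y^\top d$.

## II. Problem Formulation and Preliminaries

### A. Control problem

In [1], [2], a plant $x^+=f(x,u)+w_o$ with constraints $x\in\mathcal X$, $u\in\mathcal U$ is written as
$$\Psi(x^+)\in A\Psi(x)+Bu+\mathcal W,\qquad x\in C\Psi(x)+\mathcal V,$$
where $\Psi$ is a lifting map and the compact residual sets $\mathcal W,\mathcal V$ are assumed valid. The controller is
$$u=\hat u(\hat z)+K_e(\Psi(x)-\hat z),\qquad \hat z^+=A\hat z+B\hat u(\hat z).\tag{1}$$
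The tube satisfies $(A+BK_e)\mathcal O_z\oplus\mathcal W\subseteq\mathcal O_z$, and $\mathcal O_x=C\mathcal O_z\oplus\mathcal V$. The nominal pair must obey
$$C\hat z+\mathcal O_x\subseteq\mathcal X,\qquad \hat u+K_e\mathcal O_z\subseteq\mathcal U.\tag{2}$$

We study the nominal problem and drop the hats:
$$z_{t+1}=Az_t+Bu_t,\qquad (z_t,u_t)\in\mathcal C\subset\mathbb R^n\times\mathbb R^m.\tag{3}$$
Thus $n$ is the lifted dimension. In r-LPC, $\mathcal C$ is the set (2), intersected with a ball if it is unbounded. The stage cost $\ell(z,u)$ is a positive definite quadratic form. An actor is a policy $u=W^\top h(z)$ with feature vector $h:\mathbb R^n\to\mathbb R^p$. We assume the following.

- **(A1)** The pair $(A,B)$ is stabilizable.
- **(A2)** The set $\mathcal C$ is compact and convex, and $\{\ell\le c^2\}\subseteq\mathcal C\subseteq\{\ell\le\kappa^2c^2\}$ for some $c>0$.

The number $\kappa$ does not involve $A$ or $B$. After rescaling $\ell$, we take $c=1$.

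### B. Definitions of feasible and near-optimal policies

A trajectory is *admissible* if it satisfies (3) for all $t\ge0$. Let $\mathcal S$ be the compact convex set of initial states of admissible trajectories, and let $V_\infty(z)$ be the least total cost of such a trajectory from $z$. Let $z^\top Pz$ be the unconstrained optimal cost, and put $\bar V=\max_{z\in\mathcal S}z^\top Pz$.

**Definition 1.** A policy $u(z)$ with $u(0)=0$ is *$\epsilon$-feasible* if there is a compact convex set $\mathcal P\supseteq(1-\epsilon)\mathcal S$ such that:

1. $(z,u(z))\in\mathcal C$ and $Az+Bu(z)\in\mathcal P$ for all $z\in\mathcal P$;
2. the origin is exponentially stable on $\mathcal P$.

It is *$\epsilon$-optimal* if, in addition, its total cost from each $z\in(1-\epsilon)\mathcal S$ is at most $V_\infty(z)+\epsilon\bar V$.

**Remark 1.** Every recursively feasible MPC scheme for (3), whatever its horizon, has its feasible set inside $\mathcal S$ and a closed-loop cost of at least $V_\infty$. Definition 1 therefore compares a policy with all such schemes at once. ▲

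Throughout, $0<\epsilon\le1/2$ and
$$M=13n^3\kappa/\epsilon\ \ge\ 26n^3.\tag{4}$$

## III. Design of a Uniformly Smooth Policy

We first normalize the predictor, then summarize its feasible plans by a measure, and finally define the policy as a weighted average.

### A. Normalization of the predictor

**Lemma 1 (Normal form).** Under (A1) and (A2), there is an invertible linear change of variables $\zeta=Tz$, $u=Kz+Sv$ that turns the predictor into $\zeta^+=F\zeta+Gv$ and has the following properties. We keep the names $\mathcal C,\mathcal S$ for the transformed sets.

There are rates $0<\delta_1<\dots<\delta_k\le1$ with $k\le n$, real orthogonal projections $0=\Pi_0,\Pi_1,\dots,\Pi_k=I$ with increasing ranges, and a complex unitary matrix $U$ commuting with these projections. With
$$\mathcal D=\{d:\|\Pi_jd\|\le\delta_j,\ j=1,\dots,k\},\qquad \mathcal R=\bigoplus_{t\ge0}F^t\mathcal D,$$
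they satisfy:

- **(a)** $\|F\|<1$, $\ \sum_t\|F^t\|\le M/\delta_1$, $\ \sum_t\|F^tG\|\le M$, and $\mathcal R\subseteq M\mathbb B$.
- **(b)** $\mathcal C$ contains all pairs with $\|\zeta\|+\|v\|\le1/M$, and $\mathbb B/M\subseteq\mathcal S$. Admissible trajectories satisfy $\|\zeta_t\|,\|v_t\|\le M$.
- **(c)** $\|\Pi_j(F\zeta+Gv-U\zeta)\|\le n\delta_j(\|\zeta\|+\|v\|)$ for all $j\ge1$, $\zeta$, and $v$.
- **(d)** A trajectory converging to zero has cost $z_0^\top Pz_0+\sum_t\|v_t\|^2$. Moreover, $\bar V\ge1/(M^2\delta_1)$.

*Proof:* See Appendix A. □

By (c), the component $\Pi_j\zeta$ only rotates, up to a drift of order $\delta_j$ per step. The rates may be arbitrarily small and arbitrarily far apart.

### B. A measure that replaces the plans

Let $V(\zeta)$ be the least value of $\sum_t\|v_t\|^2$ over admissible trajectories from $\zeta$, with $V=\infty$ if there are none. By Lemma 1, $V_\infty(z)=z^\top Pz+V(Tz)$. Set
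$$\theta=1-M^{-13},\qquad \nu=\delta_1M^{-6},\qquad \rho=M^{-70}.$$
The value function for the constraint $\theta\mathcal C$ is $V_\theta(\xi)=\theta^2V(\xi/\theta)$.

A *sample* $(\xi,b,w)$ consists of a state, a cost budget, and an input. Its successor is
$$\xi^+=F\xi+Gw,\qquad b^+=b-\nu\|w\|^2.$$
Define
$$\mathcal K=\{(\xi,b):\nu V_\theta(\xi)\le b\le2\},$$
$$\Omega=\{(\xi,b,w):(\xi,b)\in\mathcal K,\ (\xi,w)\in\theta\mathcal C,\ (\xi^+,b^+)\in\mathcal K\}.$$

**Lemma 2 (Budget set).** The set $\Omega$ is compact and contains $0$, and every point of $\mathcal K$ extends to a sample in $\Omega$. If $\zeta_0\in(1-\epsilon)\mathcal S$, then $\nu V(\zeta_0)\le1$, and $\mathcal K$ contains the ball of radius $\rho$ about $(\zeta_0,\ \nu V(\zeta_0)+2M^{-9})$.

*Proof:* See Appendix B. □

**Lemma 3 (Restart measure).** There is a probability measure $\mu$ on $\Omega$ with $\mu(\{0\})\ge1-\rho$ and the following two properties. For all $y\in\mathbb R^n$ and $\beta\ge0$,
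$$\int e^{y^\top\xi^+-\beta b^+}d\mu\le e^{\rho H_{\mathcal D}(y)+\rho\beta\delta_1}\int e^{y^\top\xi-\beta b}d\mu.\tag{5}$$
Whenever $a+\rho\mathbb B\subseteq\mathcal K$,
$$\mu\{\|(\xi,b)-a\|\le2\rho\}\ge e^{-M^3}.\tag{6}$$

*Proof:* See Appendix C. □

**Remark 2.** The empirical measure of a plan of length $N$ may give a fast transient a mass of only $1/N$. The proof of Lemma 3 restarts each time scale at its own rate while leaving the slower components untouched. This is why neither a horizon nor a rate appears in (6). ▲

### C. The policy

Set $r=M^{-16}$, $\beta=M^{12}$, and $\alpha=r^2/(4\beta)$. The set $\mathcal T=r(\mathcal R\oplus\mathbb B)$ satisfies
$$F\mathcal T\oplus r\mathcal D\subseteq\mathcal T,\qquad r\mathbb B\subseteq\mathcal T\subseteq2rM\mathbb B.\tag{7}$$
Define $\Lambda(y)=\ln\int e^{y^\top\xi-\beta b}d\mu$ and the convex function
$$\Phi(\zeta)=\max_y\Big\{y^\top\zeta-\Lambda(y)-H_{\mathcal T}(y)-\tfrac\alpha2\|y\|^2\Big\}.\tag{8}$$
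Let $y(\zeta)$ be the unique maximizer. Let $(\bar\xi,\bar b,\bar w)$ be the mean of the probability measure
$$d\mu_y=e^{y^\top\xi-\beta b-\Lambda(y)}d\mu,\qquad y=y(\zeta).$$
The policy is the mean input passed through a dead zone:
$$\pi(\zeta)=\max\{0,\ 1-M^{-18}/\|\bar w\|\}\,\bar w,\tag{9}$$
with $\pi(\zeta)=0$ if $\bar w=0$. The budget is used only in the construction, so $\pi$ is a static state feedback.

## IV. Main Theoretical Results

**Theorem 1 (Uniform smoothness and tolerance).** Under (A1) and (A2), the map $\pi$ is $M^{47}$-Lipschitz on $\mathbb R^n$ and vanishes on $M^{-16}\mathbb B$. If a map $\hat\pi$ satisfies
$$\|\hat\pi(\zeta)-\pi(\zeta)\|\le M^{-27}\|\zeta\|\quad\text{on }2M\mathbb B,\tag{10}$$
then $u(z)=Kz+S\hat\pi(Tz)$ is $\epsilon$-optimal. ■

*Proof:* See Appendix D. □

The matrices $T,K,S$ depend on the plant. Polynomials of a given degree are closed under linear changes of variables, so this dependence can be absorbed in the weight.

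**Theorem 2 (Universal features).** Let $d=\lceil M^{189}\rceil$, and consider any problem satisfying (A1) and (A2).

1. If $h(z)$ lists the monomials of degrees $1,\dots,d$, then some actor $W^\top h(z)$ is $\epsilon$-optimal.
2. Let $\mathrm{sig}(s)=1/(1+e^{-s})$, and fix $b_0$ at which its first $d$ derivatives are nonzero. The same conclusion holds for the features $\mathrm{sig}(b_0+\tau\,\mathbf i^\top z)$, where $\mathbf i$ ranges over multi-indices with $|\mathbf i|\le d$, for all $\tau>0$ below a problem-dependent threshold.

In both cases $p\le\binom{n+d}{n}=(n\kappa/\epsilon)^{O(n)}$. ■

*Proof:* See Appendix E. □

When the cost is not of interest, the constraint set may be arbitrarily elongated.

**Corollary 1 (Feasibility alone).** Assume (A1). Let $\mathcal C$ be compact and convex, with the origin in its interior and $-\mathcal C\subseteq\sigma\mathcal C$. Then the features of Theorem 2 with $\kappa=\sigma\sqrt{n+m}$ admit an $\epsilon$-feasible actor. For symmetric constraints, $\sigma=1$. ■

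**Corollary 2 (Closed-loop robustness).** Suppose that all pairs in $\mathcal C$ satisfy (2), and use an $\epsilon$-feasible actor in (1). If $\hat z_0\in(1-\epsilon)\mathcal S$ and $\Psi(x_0)-\hat z_0\in\mathcal O_z$, then $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$. The distance from $x_t$ to $\mathcal O_x$ tends to zero exponentially. ■

*Proofs:* See Appendix E. □

The next result applies even to actors that, as in [1], use time-dependent features and are refitted for each plan.

**Theorem 3 (Necessary number of features).** Let $n\ge2$, $m\geq 1$, and $\epsilon\le1/(8n)$, and let $h(z,t)\in\mathbb R^p$ be any fixed map. Consider all problems satisfying (A1) and (A2) with $\kappa=2$ and $\mathcal C=-\mathcal C$. Suppose that for each of them, and each $z_0\in(1-\epsilon)\mathcal S$, some weight $W$ makes the trajectory under $u_t=W^\top h(z_t,t)$ admissible. Then
$$p\ge(2n\epsilon)^{-\lfloor n/2\rfloor/2}.\qquad ■$$

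*Proof:* See Appendix F. The examples there use constraints that couple the state and the input. □

**Remark 3.** Letting $\epsilon\to0$ shows that no finite feature vector works without a margin when $n\ge2$. For $n,\kappa\ge2$ and $\epsilon\le(2n\kappa)^{-2}$, we have $M\le\epsilon^{-3}$ and $2n\epsilon\le\sqrt\epsilon$. The least size $p^*$ of a fixed feature vector that yields $\epsilon$-optimal actors for all problems satisfying (A1) and (A2) therefore obeys
$$\ln p^*=\Theta\big(n\ln(1/\epsilon)\big),$$
with absolute constants. ▲

**Remark 4.** The powers of $M$ were chosen to make the proofs easy to check and are far too large for design. The offline work needed to find $W$ depends on the plant, and we do not claim that the gradient updates of [1] find it. The cost error is additive, so it says little about initial states whose cost is much smaller than $\epsilon\bar V$. Finally, the actor need not reach a given terminal set at a prescribed time; the invariant set $\mathcal P$ takes over the role of that set. ▲

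## V. Analytical Examples

### A. Separated time scales

Consider $z_j^+=(1+\tau_j)z_j+\tau_ju$, $j=1,\dots,n$, with distinct $\tau_j\in(0,1)$. Let $|z_j|\le1$, $|u|\le1$, and $\ell=\|z\|^2+u^2$. The system is controllable, and $\kappa=\sqrt{n+1}$.

The all-ones vector $\mathbf 1$ is an equilibrium for $u=-1$, so it lies in $\mathcal S$. One step changes $z_j$ by at most $2\tau_j$. Steering $(1-\epsilon)\mathbf 1$ into a terminal set inside $[-\frac14,\frac14]^n$ thus takes at least $1/(8\min_j\tau_j)$ steps. The horizon is unbounded over this family, while Theorem 2 uses the same monomials for every member.

### B. Asymmetric constraints

The dependence of the degree on $\sigma$ in Corollary 1 cannot be removed. Let $n=m=1$, $A=B=0$, and $\epsilon=1/2$. Let $\mathcal C$ be the triangle with vertices $(1,1)$, $(-\tau,1)$, $(0,-\tau)$, where $0<\tau\le1/2$. Then $\mathcal S=[-\tau,1]$.

An $\epsilon$-feasible polynomial of degree $d$ is bounded by $1$ on $[-\tau/2,1/2]$, vanishes at $0$, and is at least $1/4$ at $-\tau/2$. Markov's inequality bounds its derivative on this interval by $4d^2$. Hence $d\ge(8\tau)^{-1/2}$.

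## VI. Conclusions

For stabilizable linear predictors with compact convex constraints, the features of a feasible, stabilizing, and additively near-optimal actor can be chosen from $n$, $\kappa$, and a positive margin alone. Their number need not grow with the horizon, the stiffness of the plant, or the number of constraint inequalities. For small margins it must grow exponentially with the dimension. The sharp exponent, a pointwise relative cost guarantee, and an efficient training method remain open.

## Appendix

### A. Proof of Lemma 1

Write $\ell(z,u)=\|E(z,u)\|^2$ with $E$ an invertible matrix. The Riccati equation gives $P\succ0$, a gain $K$, and an invertible $S$ such that
$$\ell(z,u)+\|P^{1/2}(Az+Bu)\|^2=\|P^{1/2}z\|^2+\|v\|^2,\qquad u=Kz+Sv.\tag{11}$$
With $\chi=P^{1/2}z$, write $\chi^+=F_0\chi+G_0v$ and $E(z,u)=C_0\chi+D_0v$. By (11), the matrix $\left[\begin{smallmatrix}F_0&G_0\\C_0&D_0\end{smallmatrix}\right]$ is an isometry. Since $C_0$ is injective, $\|F_0\|<1$. Applying the adjoint of the isometry gives
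$$\chi=F_0^*\chi^++C_0^*E(z,u),\qquad v=G_0^*\chi^++D_0^*E(z,u).\tag{12}$$

Choose an orthonormal basis $e_1,\dots,e_n$ of $\mathbb C^n$ in which $F_0$ is upper triangular, with diagonal entries ordered as $|\lambda_1|\ge\dots\ge|\lambda_n|$. All entries below refer to this basis. Put $\gamma_i=(1-|\lambda_i|^2)^{1/2}$. Rows and columns of an isometry have norm at most one, so
$$\|C_0e_i\|\le\gamma_i,\qquad\|e_i^*G_0\|\le\gamma_i.\tag{13}$$

We claim that
$$|(F_0)_{il}|\le\gamma_i\gamma_l\ \ (i<l),\qquad\sum_{t\ge0}|(F_0^t)_{il}|\le\frac{8n}{\gamma_i\gamma_l}\ \ (\text{all }i,l).\tag{14}$$
The case $i\ge l$ is immediate from triangularity and $1-|\lambda_i|\ge\gamma_i^2/2$.

For $i<l$, let $X$ be the principal submatrix of $F_0$ on the indices $i,\dots,l$. For $|s|=1$, put $\phi=(sI-X)^{-1}e_l$ and $\Delta=I-X^*X\succeq0$. Then $\phi_l=1/(s-\lambda_l)$ and $\phi_i=[(sI-F_0)^{-1}]_{il}$. From $X\phi=s\phi-e_l$ and $Xe_i=\lambda_ie_i$,
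$$\phi^*\Delta\phi=\gamma_l^2|\phi_l|^2,\qquad e_i^*\Delta e_i=\gamma_i^2,\qquad e_i^*\Delta\phi=(1-\bar\lambda_is)\phi_i.$$
The Cauchy–Schwarz inequality gives $|(s-\lambda_i)(s-\lambda_l)\phi_i(s)|\le\gamma_i\gamma_l$. The function inside the modulus is analytic for $|s|\ge1$ and tends to $(F_0)_{il}$ at infinity. The maximum principle proves the first bound in (14).

It also follows that $|\phi_i|\le4/(\gamma_i\gamma_l)$ on the unit circle. We now use the argument of [17]. With $g_t=(F_0^t)_{il}$, the Hankel matrices $(g_{a+b})_{a,b\ge0}$ and $(g_{a+b+1})_{a,b\ge0}$ have rank at most $n$ and norm at most $4/(\gamma_i\gamma_l)$. The absolute sum of a diagonal is at most the trace norm, and the two diagonals together list all $g_t$. This proves (14).

Let $\delta_1<\dots<\delta_k$ be the distinct values of $\gamma_i^2$. Let $\Pi_j$ project orthogonally onto the span of the $e_i$ with $\gamma_i^2\le\delta_j$. This span is a spectral subspace of $F_0$ that is closed under conjugation. Hence $\Pi_j$ and $\Gamma=\operatorname{diag}(\gamma_i)$ are real operators. Set
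$$T=\Gamma P^{1/2},\qquad F=\Gamma F_0\Gamma^{-1},\qquad G=\Gamma G_0,\qquad U=\operatorname{diag}(\lambda_i/|\lambda_i|),$$
where the entry of $U$ is $1$ if $\lambda_i=0$.

*(a)* With $\delta_0=0$,
$$\|\Gamma\chi\|^2=\sum_{j=1}^k(\delta_j-\delta_{j-1})\|(I-\Pi_{j-1})\chi\|^2.$$
Triangularity gives $(I-\Pi_{j-1})F_0=(I-\Pi_{j-1})F_0(I-\Pi_{j-1})$, so $\|F\|\le\|F_0\|<1$. By (14), $\sum_t|(F^t)_{il}|\le8n/\gamma_l^2$. Row $l$ of $G$, and entry $l$ of any $d\in\mathcal D$, have norm at most $\gamma_l^2$. Summing over $i$ and $l$ proves the other three bounds, with $8n^3$ in place of $M$.

*(b)* By (13), $\|E(z,u)\|\le\sqrt n\|\zeta\|+\|v\|$. This gives the inclusion in $\mathcal C$, and the input $v=0$ gives $\mathbb B/M\subseteq\mathcal S$. An admissible trajectory is bounded, so (12) yields $\chi_0=\sum_t(F_0^*)^tC_0^*E(z_t,u_t)$. By (13) and (14), every entry of $\zeta_0=\Gamma\chi_0$ has modulus at most $8n^2\kappa$. The same holds at all later times. The second identity in (12) then gives $\|v_t\|\le8n^3\kappa+\kappa$.

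*(c)* We have $|F_{ii}-U_{ii}|\le\gamma_i^2$, and $|F_{il}|\le\gamma_i^2$ for $l>i$. Entry $i$ of $F\zeta+Gv-U\zeta$ therefore has modulus at most $\gamma_i^2(\sqrt n\|\zeta\|+\|v\|)$, which implies (c).

*(d)* Summing (11) gives the cost formula. A vector $\zeta$ of norm $1/M$ in the range of $\Pi_1$ belongs to $\mathcal S$ and has $z^\top Pz=1/(M^2\delta_1)$. □

### B. Proof of Lemma 2

Admissible trajectories form a convex set that is compact in the product topology. By Fatou's lemma, $V$ and $V_\theta$ are convex and lower semicontinuous, and their minima are attained. Hence $\mathcal K$ and $\Omega$ are compact, and clearly $0\in\Omega$. The first input of an optimal trajectory for $V_\theta$ extends any point of $\mathcal K$ to a sample.

Take $\zeta\in(1-1/M)\mathcal S$ and a trajectory $(\zeta_t,v_t)$ from it in $(1-1/M)\mathcal C$. Apply instead the inputs $(1-c_1)^tv_t$, where $c_1=\delta_1M^{-4}$. The resulting states are $(1-c_1)^t\zeta_t+o_t$, with
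$$o_0=0,\qquad o_{t+1}=Fo_t+c_1(1-c_1)^t\zeta_{t+1}.$$
Lemma 1 gives $\|o_t\|\le M^{-2}$, so $(o_t,0)\in\mathcal C/M$ and the new trajectory is admissible. Thus $V(\zeta)\le M^2/c_1=1/\nu$.

Now let $\zeta_0\in(1-\epsilon)\mathcal S$. Since $\epsilon\ge2/M$, we have $\zeta_0+M^{-2}\mathbb B\subseteq(1-1/M)\mathcal S$. On this ball $0\le\nu V\le1$, so convexity gives
$$\nu V(\zeta)\le\nu V(\zeta_0)+M^2\|\zeta-\zeta_0\|.$$
If $\|\xi-\zeta_0\|\le\rho$, then $\|\xi/\theta-\zeta_0\|\le M^{-11}$. Therefore $\nu V_\theta(\xi)\le\nu V(\zeta_0)+M^{-9}$, which proves the last assertion. □

### C. Proof of Lemma 3

Write $\omega=(\xi,b)$, so that $\|\omega\|\le2M$ on $\mathcal K$. Extend $U$ and $\Pi_1,\dots,\Pi_k$ by the identity on the budget coordinate, and keep $\Pi_0=0$. By Lemma 1(b),(c), every sample in $\Omega$ satisfies
$$\|\Pi_j(\omega^+-U\omega)\|\le3nM\delta_j.\tag{15}$$
Fix $a$ with $a+\rho\mathbb B\subseteq\mathcal K$, and put $\eta=\rho M^{-2}$.

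*1) The process.* For each $\omega\in\mathcal K$, fix an input that extends it to a sample. Let $B_{t,j}$ be independent Bernoulli variables with means $\eta\delta_j$. Start at $\omega_0=a$.

To obtain $\omega_t$, first take the successor of $\omega_{t-1}$. Then go through $j=1,\dots,k$ in order. If $B_{t,j}=1$, replace the current point $\omega$ by
$$a+\Pi_{j-1}(\omega-a),$$
provided that this point lies in $\mathcal K$. Call this a restart at level $j$. It leaves $\Pi_{j-1}\omega$ unchanged. Each $\omega_t$ takes finitely many values, all in $\mathcal K$.

*2) The mean effect of restarts.* In one step, restarts change $\Pi_j\omega$ with probability at most $n\eta\delta_j$, and by at most $4M$. Hence
$$\big\|\Pi_j\,\mathbb E[\omega_{t+1}-\omega_t^+\mid\omega_t]\big\|\le4nM\eta\delta_j\le\rho\delta_j.$$
The state part of this conditional mean lies in the symmetric set $\rho\mathcal D$. Its budget part has modulus at most $\rho\delta_1$. Jensen's inequality gives
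$$\mathbb E\,e^{y^\top\xi_t^+-\beta b_t^+}\le e^{\rho H_{\mathcal D}(y)+\rho\beta\delta_1}\,\mathbb E\,e^{y^\top\xi_{t+1}-\beta b_{t+1}}.\tag{16}$$

*3) Returns to $a$.* Define
$$\mathcal E_j(t)=\{\|\Pi_j(\omega_t-a)\|\le j\rho/n\},\qquad q_j=\liminf_{t\to\infty}\mathbb P(\mathcal E_j(t)).$$
Then $q_0=1$. We show that $q_j\ge(\eta/7)^{n+2}q_{j-1}$.

Let $N_j=\lceil\eta/\delta_j\rceil$, and let $\mathcal I_j$ be the set of integers $0\le s<N_j$ with $\|U^s-I\|\le\eta$. Divide the circle of each of the $n$ eigenphases into at most $7/\eta$ arcs of length at most $\eta$. Some cell of the product partition contains at least $N_j(\eta/7)^n$ of the powers $U^s$, $0\le s<N_j$. Subtracting the least exponent in that cell shows that $|\mathcal I_j|\ge N_j(\eta/7)^n$.

For $t>N_j$ and $s\in\mathcal I_j$, consider the event that all of the following hold:

- $\mathcal E_{j-1}(t-s)$ occurs;
- $B_{t-s,j}=1$;
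- $B_{t',i}=0$ for all $t-s<t'\le t$ and $i\le j$.

These events are disjoint for different $s$. The first condition depends only on variables drawn before $B_{t-s,j}$, so the three conditions are independent. The third has probability at least $1-n\eta^2\ge1/2$.

On this event, the restart at level $j$ and time $t-s$ is executed, because its destination is within $\rho$ of $a$. Thus $\|\Pi_j(\omega_{t-s}-a)\|\le(j-1)\rho/n$. No later restart up to time $t$ affects $\Pi_j\omega$. By (15) and $s\delta_j\le\eta$,
$$\|\Pi_j(\omega_t-\omega_{t-s})\|\le3nM\eta+2M\|U^s-I\|\le5nM\eta\le\rho/n.$$
So $\mathcal E_j(t)$ occurs. Summing over $s\in\mathcal I_j$ gives
$$q_j\ge\tfrac12N_j(\eta/7)^n\eta\delta_j\,q_{j-1}\ge(\eta/7)^{n+2}q_{j-1}.$$
Since $\eta/7\ge M^{-73}$ and $k\le n$, we obtain $q_k\ge M^{-73n(n+2)}$.

*4) Averaging.* Let $\mu_a$ be a weak limit point of the Cesàro averages of the laws of $(\omega_t,w_t)$ on the compact set $\Omega$. By (16), it satisfies (5). By step 3, it gives mass at least $M^{-73n(n+2)}$ to the closed set $\{\|\omega-a\|\le\rho\}$.

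Choose a maximal $\rho$-separated subset of $\{a:a+\rho\mathbb B\subseteq\mathcal K\}$. It is nonempty by Lemma 2, and by volume comparison it has at most $(5M/\rho)^{n+1}$ points. Let $\mu'$ be the average of the corresponding measures $\mu_a$. Define $\mu$ as $\rho\mu'$ plus an atom of mass $1-\rho$ at the zero sample.

Inequality (5) holds for the atom and is preserved by mixtures. The mass in (6) is at least $M^{-73(n^2+3n+2)}$, which is at least $e^{-M^3}$ by (4). □

### D. Proof of Theorem 1

*1) Regularity.* The objective in (8) is $\alpha$-strongly concave, so $y(\zeta)$ is $1/\alpha$-Lipschitz. The derivative of $\bar w$ with respect to $y$ is the covariance of $w$ and $\xi$ under $\mu_y$, whose norm is at most $M^2$. The dead zone is nonexpansive. Hence $\pi$ has Lipschitz constant at most $M^2/\alpha\le M^{47}$, and $\|\pi\|\le\|\bar w\|\le M$.

The optimality condition for (8) reads
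$$\zeta=\bar\xi+o+\alpha y,\qquad o\in\mathcal T,\qquad y^\top o=H_{\mathcal T}(y).\tag{17}$$
Let $D=y^\top\bar\xi-\beta\bar b-\Lambda(y)\ge0$ be the relative entropy of $\mu_y$ with respect to $\mu$. Substituting (17) in (8) gives
$$\Phi(\zeta)=D+\beta\bar b+\tfrac\alpha2\|y\|^2,\tag{18}$$
a sum of nonnegative terms. Since $\mu(\{0\})\ge1-\rho$, Pinsker's inequality gives $\|\bar w\|\le M(\rho+\sqrt{D/2})$. Consequently,
$$\Phi(\zeta)\le M^{-38}\ \Longrightarrow\ \pi(\zeta)=0.\tag{19}$$
The atom also gives $\Lambda\ge-2\rho$, so $\Phi\le2\rho$ on $\mathcal T$. In particular, $\pi$ vanishes on $r\mathbb B$.

*2) The set $\mathcal P$.* Let $\zeta_0\in(1-\epsilon)\mathcal S$. By Lemma 2 and (6), for all $y$,
$$\Lambda(y)\ge y^\top\zeta_0-2\rho\|y\|-\beta\big(\nu V(\zeta_0)+2M^{-9}+2\rho\big)-M^3.$$
Since $H_{\mathcal T}(y)\ge2\rho\|y\|$ and $M^3=\beta M^{-9}$,
$$\Phi(\zeta_0)\le\beta\big(\nu V(\zeta_0)+4M^{-9}\big)\le2\beta.\tag{20}$$
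Put $\mathcal P=\{\Phi\le2\beta\}$. On $\mathcal P$, (18) gives $\|\alpha y\|\le r$. By (17), $\mathcal P$ is a compact convex subset of $2M\mathbb B$.

*3) Constraints.* Let $\zeta\in\mathcal P$, $v=\hat\pi(\zeta)$, and $e=v-\bar w$. By (9) and (10), $\|e\|\le M^{-17}$. Write
$$(\zeta,v)=(\bar\xi,\bar w)+(o+\alpha y,\ e).$$
The first term lies in $\theta\mathcal C$ by convexity. Since $\|o+\alpha y\|+\|e\|\le M^{-14}$, the second lies in $M^{-13}\mathcal C$. Thus $(\zeta,v)\in\mathcal C$.

*4) Decrease of $\Phi$.* The next state is
$$\zeta^+=(F\bar\xi+G\bar w)+Fo+Ge+\alpha Fy.$$
Lemma 1(c) gives $Ge\in nM^{-17}\mathcal D$, and hence $\|\zeta^+\|\le2M$. Put $g=\delta_1M^{-18}$. Since $\delta_1\mathbb B\subseteq\mathcal D$, we have $g\zeta^+\in2M^{-17}\mathcal D$.

Fix any $y'\in\mathbb R^n$. Jensen's inequality gives $\int\psi\,d\mu_y\le D+\ln\int e^\psi d\mu$ for continuous $\psi$. Apply it to $\psi=y'^\top\xi^+-\beta b^+$, and use (5) and $\int b^+d\mu_y\le\bar b-\nu\|\bar w\|^2$. This yields
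$$y'^\top(F\bar\xi+G\bar w)\le D+\beta\bar b-\beta\nu\|\bar w\|^2+\Lambda(y')+\rho H_{\mathcal D}(y')+\rho\beta\delta_1.$$
Since $(n+2)M^{-17}+\rho\le r$, inclusion (7) gives
$$y'^\top(Fo+Ge+g\zeta^+)+\rho H_{\mathcal D}(y')\le H_{\mathcal T}(y').$$
Finally, $\|F\|<1$ gives $\alpha y'^\top Fy\le\frac\alpha2\|y'\|^2+\frac\alpha2\|y\|^2$.

Add these three inequalities and maximize over $y'$. By (8) and (18),
$$\Phi((1+g)\zeta^+)\le\Phi(\zeta)-\beta\nu\|\bar w\|^2+\rho\beta\delta_1.$$
Convexity gives $(1+g)\Phi(\zeta^+)\le\Phi((1+g)\zeta^+)+g\Phi(0)$. As $\Phi(0)\le2\rho$ and $\rho\beta\delta_1=gM^{-40}$, we conclude that
$$(1+g)\Phi(\zeta^+)\le\Phi(\zeta)-\beta\nu\|\pi(\zeta)\|^2+gM^{-39}.\tag{21}$$
In particular, $\mathcal P$ is invariant.

*5) Stability.* By (21), every trajectory in $\mathcal P$ satisfies $\Phi(\zeta_t)\le M^{-39}+2\beta(1+g)^{-t}$. Let
$$t_0=\lceil M^2/g\rceil\le2M^{20}/\delta_1.$$
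Then $(1+g)^{t_0}\ge2^{M^2}\ge M^{51}$, so (19) gives $\pi(\zeta_t)=0$ for $t\ge t_0$.

Apply Lemma 1(a) to partial sums, using $\|v_t\|\le\|\pi(\zeta_t)\|+M^{-27}\|\zeta_t\|$. After moving the last term to the left side,
$$\sum_t\|\zeta_t\|\le\frac{2M}{\delta_1}\|\zeta_0\|+2M\sum_t\|\pi(\zeta_t)\|\le\frac{M^{23}}{\delta_1}.\tag{22}$$
If $\|\zeta_0\|\le r$, then (21) keeps $\Phi(\zeta_t)\le M^{-39}$, so all $\pi(\zeta_t)$ vanish. Use the first inequality of (22) in this case and the second otherwise. It follows that $\sum_t\|\zeta_t\|\le c_2\|\zeta_0\|$ on $\mathcal P$, with $c_2=M^{39}/\delta_1$. By invariance, the tail sums $\sum_{s\ge t}\|\zeta_s\|$ shrink by the factor $1-1/c_2$ at each step. This is exponential stability.

*6) Cost.* Let $\zeta_0\in(1-\epsilon)\mathcal S$. Sum (21) over $t<t_0$, and use $\Phi\ge0$ and (20):
$$\sum_t\|\pi(\zeta_t)\|^2\le\frac{\Phi(\zeta_0)+gt_0M^{-39}}{\beta\nu}\le V(\zeta_0)+\frac{5M^{-3}}{\delta_1}.$$
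By (10), $\|v_t\|^2\le\|\pi(\zeta_t)\|^2+3M^{-26}\|\zeta_t\|$. Together with (22), this gives
$$\sum_t\|v_t\|^2\le V(\zeta_0)+8M^{-3}/\delta_1.$$
By Lemma 1(d) and $\epsilon\ge13/M$, the last term is at most $\epsilon\bar V$, and the cost bound follows. □

### E. Proofs of Theorem 2 and Corollaries 1 and 2

*Monomials.* Define $\Theta(\zeta)=\pi(\zeta)\zeta^\top/\|\zeta\|^2$ and $\Theta(0)=0$. Then $\pi(\zeta)=\Theta(\zeta)\zeta$, and $\Theta$ vanishes on $r\mathbb B$. For nonzero $\zeta,\zeta'$,
$$\Big\|\frac{\zeta}{\|\zeta\|^2}-\frac{\zeta'}{\|\zeta'\|^2}\Big\|=\frac{\|\zeta-\zeta'\|}{\|\zeta\|\,\|\zeta'\|}.$$
Since $\|\pi(\zeta')\|\le M^{47}\|\zeta'\|$, it follows that $\|\Theta(\zeta)-\Theta(\zeta')\|\le2M^{47}\|\zeta-\zeta'\|/r$ whenever $\|\zeta\|\ge r$. So $\Theta$ is $M^{64}$-Lipschitz.

Let $\hat\Theta$ be its tensor Bernstein polynomial on $[-2M,2M]^n$, of degree $d_0=\lceil M^{188}\rceil$ in each variable. Then $\hat\Theta(\zeta)=\mathbb E\,\Theta(Y)$, where $Y$ has independent rescaled binomial coordinates, mean $\zeta$, and $\mathbb E\|Y-\zeta\|^2\le4nM^2/d_0$. Hence $\|\hat\Theta-\Theta\|\le M^{-28}$ on the cube.

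The polynomial $\hat\pi(\zeta)=\hat\Theta(\zeta)\zeta$ therefore satisfies (10) with the smaller constant $M^{-28}$. The policy $Kz+S\hat\pi(Tz)$ has no constant term and has degree at most $nd_0+1\le d$. Theorem 1 proves part 1.

*Logistic features.* We use finite differences, as in [18]. A suitable $b_0$ exists because $\mathrm{sig}$ is analytic and is not a polynomial. For $1\le|\mathbf j|\le d$, the integral formula for finite differences gives, uniformly on bounded sets,
$$\tau^{-|\mathbf j|}\sum_{\mathbf i\le\mathbf j}(-1)^{|\mathbf j-\mathbf i|}\binom{\mathbf j}{\mathbf i}\mathrm{sig}(b_0+\tau\,\mathbf i^\top z)=z^{\mathbf j}\big(\mathrm{sig}^{(|\mathbf j|)}(b_0)+O(\tau)\big).$$
The polynomial policy is thus reproduced with error $O(\tau)\|z\|$. For small $\tau$, condition (10) still holds, which proves part 2.

*Corollary 1.* The symmetric body $\mathcal C_0=\mathcal C\cap(-\mathcal C)$ satisfies $\mathcal C_0\subseteq\mathcal C\subseteq\sigma\mathcal C_0$. John's theorem [19] gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal C_0\subseteq\sqrt{n+m}\,\mathcal E$. Apply Theorem 2 to the cost with $\{\ell\le1\}=\mathcal E$.

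*Corollary 2.* This is the standard tube argument [3]. The error $\Psi(x_t)-\hat z_t$ remains in $\mathcal O_z$, so $x_t\in C\hat z_t+\mathcal O_x$ and $u_t\in\hat u_t+K_e\mathcal O_z$. The claims follow from (2) and the exponential convergence of $\hat z_t$. □

### F. Proof of Theorem 3

Let $n_0=\lfloor n/2\rfloor$, and let $q$ be the largest odd integer strictly below $(n_0\epsilon)^{-1/2}$. Since $(n_0\epsilon)^{-1/2}\ge4$, we have $q\ge3$ and $q\ge(2n\epsilon)^{-1/2}$. Put $L=q^{n_0}$ and $\gamma=1/(n_0q^2)$, so that $\epsilon<\gamma\le1/9$.

Let $O$ rotate the $j$th coordinate plane by $2\pi/q^j$, $j=1,\dots,n_0$, and fix any remaining coordinate. Let $a_0$ be a unit vector with a component of length $n_0^{-1/2}$ in each plane. The sequence $a_t=O^ta_0$ has period $L$, and
$$a_t^\top a_{t'}=\frac1{n_0}\sum_{j=1}^{n_0}\cos\frac{2\pi(t-t')}{q^j}.$$
If $t\not\equiv t'\pmod L$, one of these angles is a multiple of $2\pi/q$ but not of $2\pi$. Since $q$ is odd, its cosine has modulus at most $\cos(\pi/q)\le1-2/q^2$. Hence $|a_t^\top a_{t'}|\le1-2\gamma$.

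Take $A=\lambda O$, $B=0$, and $\ell=\|z\|^2+\|u\|^2$, where $\lambda\in(0,1)$ satisfies $(1-\epsilon)\lambda^L>1-\gamma$. Write $u^{(1)}$ for the first input. For each sign vector $s\in\{-1,1\}^L$, extended periodically, define
$$\mathcal C_s=\{(z,u):\|z\|\le1,\ \|u\|\le1,\ |a_t^\top z-\gamma s_tu^{(1)}|\le1-\gamma\ \text{ for }0\le t<L\}.$$
This set is symmetric and lies between the balls of radii $0.8$ and $\sqrt2$. So (A1) and (A2) hold with $\kappa=2$. The trajectory $z_t=\lambda^ta_t$, $u^{(1)}_t=\lambda^ts_t$, with all other inputs zero, is admissible. Thus $a_0\in\mathcal S$.

Starting from $(1-\epsilon)a_0$, the states are $z_t=(1-\epsilon)\lambda^ta_t$ for every $s$ and every input sequence. For $t<L$ we have $a_t^\top z_t>1-\gamma$, so admissibility forces $s_tu_t^{(1)}>0$.

Consider the $L\times p$ matrix with rows $h(z_t,t)^\top$. It does not depend on $s$, and by hypothesis its range meets every open orthant of $\mathbb R^L$. No nonzero vector is orthogonal to such a subspace, so the matrix has rank $L$. Therefore $p\ge L\ge(2n\epsilon)^{-n_0/2}$. □
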